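# FINITE LENGTH OF CONVEX DESCENT SEQUENCES AND THE NORMAL CONE INTERSECTION FORMULA IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_m$ be closed convex subsets of a Euclidean space with a common point. It is shown that the normal cone intersection formula holds for these sets if and only if every path of Dykstra's cyclic projection algorithm has finite length. The correction terms of the algorithm then converge to a decomposition of the normal vector. The length of the path equals the size of the smallest decomposition, up to a factor depending only on $m$ and the dimension. The proof rests on a length bound for approximate projections onto nested convex sets. For lower semi-continuous convex functions on a Euclidean space that attain their minimum, this bound also removes the Kurdyka–Łojasiewicz hypothesis from the convergence theorem of Attouch, Bolte and Svaiter for descent methods. In an infinite-dimensional Hilbert space, the corrections can be unbounded for three sets satisfying the closure condition of Burachik and Jeyakumar.

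2020 *Mathematics Subject Classification.* Primary 90C25, 46N10; Secondary 52A20, 65K05.

*Key words and phrases.* Normal cone, closure condition, Dykstra's algorithm, block coordinate descent, finite length, bounded linear regularity.

## 1. Introduction

The normal cone intersection formula promises that a normal vector can be decomposed, but it does not produce the pieces. Our aim is to show that, in a Euclidean space, a classical algorithm finds the pieces whenever they exist, and that no further regularity condition is needed.

Let $C_1,\dots,C_m$ be closed convex sets with $C:=C_1\cap\dots\cap C_m\neq\emptyset$. The formula, also called the strong CHIP, reads

$$N_C(x)=N_{C_1}(x)+\dots+N_{C_m}(x),\qquad\forall x\in C. \tag{1}$$

Burachik and Jeyakumar [11] derived it from the closedness of the sum of the epigraphs of the support functions. This condition covers many cases in which interior-point conditions fail.

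A principal use of (1) is in the best approximation problem $\min\{\|x-x_0\|\mid x\in C\}$. If $\bar x$ is the solution, then (1) provides multipliers $v_1,\dots,v_m$ with

$$x_0-\bar x=v_1+\dots+v_m,\qquad v_i\in N_{C_i}(\bar x). \tag{2}$$

The standard method for this problem is Dykstra's algorithm [13, 10]. It starts with corrections $y_{1,0}=\dots=y_{m,0}=0$ and visits the sets cyclically. At step $t$, when $C_i$ is visited, it computes

$$x_t=P_{C_i}(x_{t-1}+y_{i,t-1}),\qquad y_{i,t}=x_{t-1}+y_{i,t-1}-x_t, \tag{3}$$

and it keeps the other corrections. The points $x_t$ always converge to $\bar x$ [10]. The corrections perform block coordinate descent on the dual problem [15, 14], whose solutions are the decompositions (2).

These solutions need not exist. For a simple example, let $C_1$ be the unit disc centred at $(0,1)$, let $C_2=\mathbb R\times\{0\}$ and let $x_0=(1,0)$. Then $x_0-\bar x$ is horizontal, while both normal cones at $\bar x=0$ are vertical. The question is whether the corrections converge, or at least stay bounded, whenever a decomposition does exist.

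The answer is known in several cases.

- For $m=2$ the dual iteration is a proximal gradient method. In a Euclidean space its iterates are self-contracted, and so have finite length when bounded [7, 12].
- For half-spaces, convergence follows from the work of Luo and Tseng [17].
- If the dual objective has the Kurdyka–Łojasiewicz (KL) property, bounded dual sequences converge by the theorem of Attouch, Bolte and Svaiter [1]. Wang and Pong [21] obtain rates for Dykstra-type methods from this property.

These arguments do not reach three general convex sets. Convex functions can fail the KL property [8], and exact block minimization of a smooth convex function can fail to converge [9]. Moreover, when interior-point conditions fail, the dual level sets can be unbounded. The usual complexity estimates, which involve the size of a level set [6], then need not apply.

We prove that in $\mathbb R^n$, for any number of sets,

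$$\mu(x_0)\ \le\ \sum_{t\ge1}\|x_t-x_{t-1}\|\ \le\ \kappa(n,m)\,\mu(x_0). \tag{4}$$

Here $\mu(x_0)$ is the infimum of $\sum_i\|v_i\|$ over the decompositions (2), and is $+\infty$ if there is none. Thus (1) holds exactly when all paths of the algorithm have finite length, and the corrections then converge. The same result holds for the subdifferential sum formula (Theorem 4.1).

We deduce (4) from a theorem that is not specific to Dykstra's algorithm. Consider a proper lower semi-continuous convex function on $\mathbb R^n$ that has a minimizer. We show that *every* sequence satisfying the sufficient decrease and relative error conditions of [1] has finite length (Theorem 3.2). Neither the KL property nor boundedness is assumed. In particular, the iterates of the cyclic block proximal gradient method converge for convex problems that have a solution, even if the metric changes arbitrarily within suitable fixed bounds (Corollary 3.1). To our knowledge these results are new.

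The underlying geometric fact is a length bound for approximate projections onto nested convex sets (Theorem 3.1). For exact projections it belongs to the theory of self-contracted curves, due to Manselli and Pucci [18] and to Daniilidis, David, Durand-Cartagena and Lemenant [12]. We borrow from these works the use of mean width as a potential. With approximate projections, a single step need not change the mean width in proportion to its length. We therefore group the steps and use induction on the dimension. A different induction was used by Stepanov and Teplitskaya [20] for self-contracted curves in normed spaces.

Finally, we show that finite dimension is essential. In Hilbert space the corrections can be unbounded for three linearly regular sets that satisfy the closure condition (Theorem 5.1).

## 2. Preliminaries

Unless stated otherwise, $X$ is a Euclidean space of dimension $n$. The closed unit ball of the space under discussion is $B$. For a nonempty convex set $K$, the **support function** is $\sigma_K(\theta)=\sup_{x\in K}\langle\theta,x\rangle$ and the **distance function** is $d(\cdot,K)$. They are related by

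$$d(y,K)=\max_{\theta\in B}\{\langle\theta,y\rangle-\sigma_K(\theta)\}. \tag{5}$$

When $K$ is closed, $P_K$ denotes the projection onto $K$, and $N_K(x)$ denotes the **normal cone** at $x\in K$.

For a proper lower semi-continuous convex function $f$, we write $\operatorname{Epi}f$, $f^*$ and $\partial f$ for its epigraph, conjugate and subdifferential. The **proximal mapping** $\operatorname{prox}_f=(I+\partial f)^{-1}$ is nonexpansive, and $\operatorname{prox}_f+\operatorname{prox}_{f^*}=I$. If $f$ is the indicator function of $K$, then $f^*=\sigma_K$, $\partial f=N_K$ and $\operatorname{prox}_f=P_K$.

For an affine function $a(\theta)=\langle u,\theta\rangle+\alpha$ we put $\|a\|=\|u\|+|\alpha|$. This is the maximum of $|a|$ on $B$.

The next lemma is the basis of the paper. It concerns affine functions, each of which rises above all its predecessors somewhere, by an amount comparable to its distance from the previous one.

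**Lemma 2.1.** *For each integer $d\ge0$ and each $c\in(0,1]$ there is a constant $\Gamma(d,c)\ge1$ with the following property. Let $Q$ be a nonempty convex subset of the unit ball of $\mathbb R^d$, and let $\varphi_0:Q\to\mathbb R$ be convex. Let $a_0,\dots,a_N$ be affine functions with $a_0\le\varphi_0$ on $Q$, and put $\varphi_k=\max\{\varphi_{k-1},a_k\}$. Suppose that for $k=1,\dots,N$ there are $s_k\ge0$ and $\theta_k\in Q$ such that*

$$\|a_k-a_{k-1}\|\le s_k,\qquad a_k(\theta_k)\ge\varphi_{k-1}(\theta_k)+cs_k. \tag{6}$$

*Then*

$$s_1+\dots+s_N\le\Gamma(d,c)\,\sup_Q(\varphi_N-\varphi_0).$$

*Proof.* We use induction on $d$. If $d=0$, then $cs_k\le\varphi_k-\varphi_{k-1}$, and we may take $\Gamma(0,c)=1/c$.

Let $d\ge1$, and put $G=\Gamma(d-1,c/2)$ and $\eta=1/(2G)$. Call a subset of $Q$ *thin* if it lies within distance $\eta$ of some hyperplane. For $j\le l$ write

$$\ell(j,l)=s_{j+1}+\dots+s_l,\qquad E(j,l)=\sup_Q(\varphi_l-\varphi_j).$$

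*Step 1. If $j<l$ and $\{\theta_{j+1},\dots,\theta_l\}$ is thin, then $\ell(j,l)\le G\,E(j,l)$.*

The points lie in a slab $S=\{\theta\mid|\langle e,\theta\rangle-\beta|\le\eta\}$ with $\|e\|=1$. Since $Q\subset B$, we may assume that $|\beta|\le1$. Let $P$ be the orthogonal projection onto $e^\perp$, and let $Q'=P(Q\cap S)$.

Put $g=\varphi_j-a_j\ge0$, and put $b_k=a_k-a_j$ for $j\le k\le l$. Define

$$g'(\xi)=\inf\{g(\theta)\mid\theta\in Q\cap S,\ P\theta=\xi\},\qquad b_k'(\xi)=b_k(\xi+\beta e)+\eta\,\ell(j,k).$$

The function $g'$ is convex on $Q'$, the functions $b'_k$ are affine on $e^\perp$, and $b'_j=0\le g'$. Since $\|Pu\|+|\langle u,e\rangle|\le\sqrt2\|u\|$ for every $u$, we have

$$\|b_k'-b_{k-1}'\|\le(\sqrt2+\eta)s_k\le2s_k.$$

Let $\theta\in S$ and $j\le i<k\le l$. The gradient of $b_k-b_i$ has norm at most $\ell(i,k)$, and $\|\theta-(P\theta+\beta e)\|\le\eta$. Hence

$$(b_k-b_i)(\theta)\le(b'_k-b'_i)(P\theta)\le(b_k-b_i)(\theta)+2\eta\,\ell(i,k). \tag{7}$$

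By (6) and the first inequality in (7), $b'_k(P\theta_k)\ge b'_i(P\theta_k)+cs_k$ for $j\le i<k$. Taking $i=j$ in (7), we also get

$$b_k'(P\theta_k)\ge b_k(\theta_k)\ge g(\theta_k)+cs_k\ge g'(P\theta_k)+cs_k.$$

So the induction hypothesis applies to $Q'$, $g'$ and $b'_j,\dots,b'_l$, with the numbers $2s_k$ and the constant $c/2$. The second inequality in (7), with $i=j$, gives $\sup_{Q'}(b_k'-g')\le E(j,l)+2\eta\,\ell(j,l)$. Therefore

$$2\ell(j,l)\le G\big(E(j,l)+2\eta\,\ell(j,l)\big)=G\,E(j,l)+\ell(j,l),$$

which proves Step 1.

For $j<l$ consider now the convex set

$$R(j,l)=\{\theta\in Q\mid\varphi_j(\theta)-a_j(\theta)\le\ell(j,l)\}.$$

It contains $\theta_{j+1},\dots,\theta_l$, because $\varphi_j(\theta_k)\le a_k(\theta_k)\le a_j(\theta_k)+\ell(j,k)$ for $k>j$.

*Step 2. There is $\gamma=\gamma(d,c)>0$ such that, if $l$ is the least index greater than $j$ for which $R(j,l)$ is not thin, then*

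$$\int_Q(\varphi_l-\varphi_j)\,d\theta\ge\gamma\,\ell(j,l).$$

Write $\ell=\ell(j,l)$ and $R=R(j,l)$. We may assume that $\ell>0$. We have $\ell(j,l-1)\le G\,E(j,l)$; this is trivial if $l=j+1$, and otherwise follows from Step 1. By (6), $s_l\le E(j,l)/c$. Thus $\ell\le D\,E(j,l)$, where $D=G+1/c$.

Choose $k\in\{j+1,\dots,l\}$ and $\theta^*\in Q$ such that the concave function $a_k-\varphi_j$ is at least $\ell/(2D)$ at $\theta^*$. On $R$ this function is at least $-2\ell$. Put $\tau=1/(12D)$. On the subset $(1-\tau)\theta^*+\tau R$ of $Q$, concavity gives

$$\varphi_l-\varphi_j\ge a_k-\varphi_j\ge(1-\tau)\frac{\ell}{2D}-2\tau\ell\ge\frac{\ell}{4D}.$$

Since $R$ is not thin, we can choose $d+1$ of its points in succession, each at distance greater than $\eta$ from the affine hull of the earlier ones. So the volume of $R$ is at least $\eta^d/d!$. As $\varphi_l\ge\varphi_j$ on $Q$, Step 2 follows with $\gamma=(\tau\eta)^d/(4D\,d!)$.

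*Step 3.* Start with $j=0$, find $l$ as in Step 2, replace $j$ by $l$, and repeat. The process stops at an index $j^*$ such that either $j^*=N$ or $R(j^*,N)$ is thin. Adding the inequalities from Step 2 gives

$$\gamma\,\ell(0,j^*)\le\int_Q(\varphi_{j^*}-\varphi_0)\,d\theta\le2^dE(0,N).$$

By Step 1, $\ell(j^*,N)\le G\,E(0,N)$. We may therefore take $\Gamma(d,c)=G+2^d/\gamma$. $\square$

## 3. Finite length of descent sequences

We first apply Lemma 2.1 to a point that follows a decreasing family of convex sets. At each step it may move in any direction that brings it into the next set, provided that it travels at most $\lambda$ times as far as necessary.

**Theorem 3.1.** *For each $\lambda\ge1$ there is a constant $\Lambda(n,\lambda)$ with the following property. Let $K_0\supset K_1\supset\dots\supset K_N$ be convex subsets of $X$, and let $z_k\in K_k$ satisfy*

$$\|z_k-z_{k+1}\|\le\lambda\,d(z_k,K_{k+1}),\qquad0\le k<N.$$

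*Then*

$$\sum_{k=0}^{N-1}\|z_k-z_{k+1}\|\le\Lambda(n,\lambda)\,d(z_0,K_N).$$

*Proof.* Put $\Gamma=\Gamma(n,1/\lambda)$. We claim that

$$\sum_{k=j}^{l-1}\|z_k-z_{k+1}\|\le\Gamma\max_{j\le k<l}d(z_k,K_l),\qquad0\le j<l\le N. \tag{8}$$

To see this, read the sequence backwards. Let $Q=\{\theta\in B\mid\sigma_{K_l}(\theta)<\infty\}$, let $\varphi_0=\sigma_{K_l}$, and let $a_i=\langle z_{l-i},\cdot\rangle$ for $0\le i\le l-j$. Then $a_0\le\varphi_0$.

For $i\ge1$ put $k=l-i$ and $s_i=\|z_k-z_{k+1}\|$. By (5) there is $\theta_i\in B$ with

$$a_i(\theta_i)-\sigma_{K_{k+1}}(\theta_i)=d(z_k,K_{k+1})\ge s_i/\lambda.$$

The set $K_{k+1}$ contains $K_l$ and the points $z_{k+1},\dots,z_l$. Hence $\theta_i\in Q$ and $\varphi_{i-1}(\theta_i)\le\sigma_{K_{k+1}}(\theta_i)$, so (6) holds with $c=1/\lambda$. Since $\sup_Q(a_i-\varphi_0)=d(z_k,K_l)$, Lemma 2.1 gives (8).

It remains to bound how far the sequence can wander. Choose any point of $K_N$ as the origin, and put $r=\|z_0\|$. Since $0\in K_{k+1}$, we have $\|z_{k+1}\|\le(1+\lambda)\|z_k\|$. If $r=0$, the sequence is constant, so assume that $r>0$.

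Let $A=\max\{2(1+\lambda),2\Gamma\}$. Suppose that $\max_k\|z_k\|\ge A^pr$ for an integer $p\ge1$. For $0\le q\le p$, let $l_q$ be the first index with $\|z_{l_q}\|\ge A^qr$. Then

$$\|z_{l_q}\|\le(1+\lambda)A^qr\le A^{q+1}r/2.$$

So, for $q<p$, we have $l_q<l_{q+1}$, and the length of the sequence between these indices is at least $A^{q+1}r/2$. By (8), there is a point $u_q=z_k$ with $l_q\le k<l_{q+1}$ such that

$$A^qr\le\frac{A^{q+1}r}{2\Gamma}\le d(u_q,K_{l_{q+1}})\le\|u_q\|<A^{q+1}r. \tag{9}$$

If $q<q'<p$, then $u_{q'}\in K_{l_{q+1}}$ and $\|u_{q'}\|>\|u_q\|$. By convexity, $K_{l_{q+1}}$ contains the point $(\|u_q\|/\|u_{q'}\|)u_{q'}$. It follows from (9) that

$$\left\|\frac{u_q}{\|u_q\|}-\frac{u_{q'}}{\|u_{q'}\|}\right\|>\frac1{2\Gamma}.$$

A comparison of volumes shows that there are at most $p_0:=(1+4\Gamma)^n$ unit vectors with this separation. Thus $p\le p_0$, and so $\max_k\|z_k\|\le A^{p_0+1}r$.

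Now (8), with $j=0$ and $l=N$, bounds the total length by $\Gamma A^{p_0+1}r$. The origin was an arbitrary point of $K_N$, so the theorem follows. $\square$

Conditions (i) and (ii) below, with $\delta_k=\|z_{k+1}-z_k\|$, are the sufficient decrease and relative error conditions of [1]. There, finite length is proved when the sequence has a suitable cluster point at which the function has the KL property.

**Theorem 3.2.** *Let $F:X\to\mathbb R\cup\{+\infty\}$ be a proper lower semi-continuous convex function with a minimizer $z^*$, and let $a,b>0$. Suppose that points $z_k\in\operatorname{dom}F$ and numbers $\delta_k\ge\|z_{k+1}-z_k\|$ satisfy, for all $k\ge0$:*

(i) $F(z_k)-F(z_{k+1})\ge a\delta_k^2$;

(ii) *there is $w_{k+1}\in\partial F(z_{k+1})$ with $\|w_{k+1}\|\le b\delta_k$.*

*Then $(z_k)$ converges to a minimizer of $F$, and*

$$\sum_{k\ge0}\delta_k\le\Lambda'\,\big(\delta_0+\|z_0-z^*\|\big),$$

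*where $\Lambda'$ depends only on $n$ and $b/a$.*

*Proof.* Call an index $k\ge1$ *long* if $\delta_k>\delta_{k-1}/2$. If $k$ is long and $F(u)\le F(z_{k+1})$, then

$$a\delta_k^2\le F(z_k)-F(u)\le\langle w_k,z_k-u\rangle\le2b\delta_k\|z_k-u\|.$$

Since $\delta_k>0$, this gives

$$2\delta_k\le\lambda\|z_k-u\|,\qquad\text{where }\lambda=\max\{1,4b/a\}. \tag{10}$$

Fix $N\ge1$. Let $k_1<\dots<k_p$ be the long indices less than $N$, where possibly $p=0$, and put $k_{p+1}=N$. Summing geometric series, we get

$$\sum_{k<k_1}\delta_k\le2\delta_0,\qquad\sum_{k_i\le k<k_{i+1}}\delta_k\le2\delta_{k_i}\quad(1\le i\le p).$$

The convex sets $K_i=\{u\mid F(u)\le F(z_{k_i})\}$ decrease, and they all contain $z^*$. Every $u\in K_{i+1}$ satisfies $F(u)\le F(z_{k_i+1})$. Hence, by (10),

$$\|z_{k_i}-z_{k_{i+1}}\|\le2\delta_{k_i}\le\lambda\,d(z_{k_i},K_{i+1})\le\lambda\|z_{k_i}-z_{k_{i+1}}\|.$$

So Theorem 3.1 applies to the points $z_{k_i}$, and

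$$\sum_{k<N}\delta_k\le2\delta_0+\lambda\Lambda(n,\lambda)\|z_{k_1}-z^*\|\le2\delta_0+\lambda\Lambda(n,\lambda)\big(2\delta_0+\|z_0-z^*\|\big).$$

Letting $N\to\infty$ proves the estimate. Thus $(z_k)$ converges and $w_k\to0$. As the graph of $\partial F$ is closed, the limit minimizes $F$. $\square$

**Corollary 3.1.** *Let $X=X_1\times\dots\times X_m$, and let $F(z)=h(z)+\sum_ig_i(z^i)$. Suppose that $h$ is convex with $\beta$-Lipschitz gradient, that each $g_i$ is proper, lower semi-continuous and convex, and that $F$ has a minimizer. Fix $\varepsilon>0$. Starting in $\operatorname{dom}F$, update the blocks cyclically, replacing the block $z^i$ of the current point $z$ by the minimizer of*

$$u\mapsto\langle\nabla_ih(z),u-z^i\rangle+\tfrac12\langle H(u-z^i),u-z^i\rangle+g_i(u).$$

*Here $H$ is any symmetric operator with spectrum in $[\beta/2+\varepsilon,1/\varepsilon]$, and it may change at every update. Then the sequence of iterates has finite length and converges to a minimizer of $F$.*

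*Proof.* If an update changes $z^i$ by $\Delta$, then $-\nabla_ih(z)-H\Delta\in\partial g_i(z^i+\Delta)$. By the subgradient inequality and the Lipschitz continuity of $\nabla h$, the update lowers $F$ by at least

$$\langle H\Delta,\Delta\rangle-\tfrac\beta2\|\Delta\|^2\ge\varepsilon\|\Delta\|^2.$$

Let $z_k$ be the point reached after $k$ cycles, and let $\delta_k=\|z_{k+1}-z_k\|$. The vectors $\nabla_ih(z_{k+1})-\nabla_ih(z)-H\Delta$, one for each update in the cycle, are the blocks of an element of $\partial F(z_{k+1})$. Each has norm at most $(\beta+1/\varepsilon)\delta_k$. So Theorem 3.2 applies with $a=\varepsilon$ and $b=\sqrt m(\beta+1/\varepsilon)$. The length travelled within the cycle is at most $\sqrt m\,\delta_k$, which completes the proof. $\square$

## 4. The normal cone intersection formula

We prove the main result for functions, since the argument is the same as for sets. Let $f_1,\dots,f_m$ be proper lower semi-continuous convex functions on $X$ whose domains have a common point, and let $f=f_1+\dots+f_m$. Let $i(1),i(2),\dots$ be a sequence in $\{1,\dots,m\}$ such that every index occurs among any $M$ consecutive terms. For the cyclic order, $M=m$.

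Given $x_0\in X$, put $y_{1,0}=\dots=y_{m,0}=0$. For $t\ge1$ and $i=i(t)$, define

$$x_t=\operatorname{prox}_{f_i}(x_{t-1}+y_{i,t-1}),\qquad y_{i,t}=x_{t-1}+y_{i,t-1}-x_t,\qquad y_{j,t}=y_{j,t-1}\ \ (j\ne i).$$

For indicator functions this is (3); for two functions see [4]. Write $y_t=(y_{1,t},\dots,y_{m,t})$ and $\bar x=\operatorname{prox}_f(x_0)$.

By a **decomposition** we mean a point $v\in X^m$ with $v_i\in\partial f_i(\bar x)$ and $\sum_iv_i=x_0-\bar x$. Put

$$L(x_0)=\sum_{t\ge1}\|x_t-x_{t-1}\|,\qquad\mu(x_0)=\inf\Big\{\sum_i\|v_i\|\ \Big|\ v\text{ is a decomposition}\Big\}.$$

**Theorem 4.1.** *Let $X$ be a Euclidean space. In the setting above, the following statements are equivalent for each $x_0\in X$.*

(i) $x_0-\bar x\in\partial f_1(\bar x)+\dots+\partial f_m(\bar x)$.

(ii) $L(x_0)<\infty$.

(iii) *The sequence $(y_t)$ converges to a decomposition.*

(iv) *The sequence $(y_t)$ has a bounded subsequence.*

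*Moreover, there is a constant $\kappa$, depending only on $n$, $m$ and $M$, such that*

$$\mu(x_0)\le L(x_0)\le\kappa\,\mu(x_0).$$

*If* (i) *holds, then $\|x_t-\bar x\|=o(t^{-1/2})$.*

*Proof.* By construction, $x_t=x_0-\sum_jy_{j,t}$ and $\|y_t-y_{t-1}\|=\|x_t-x_{t-1}\|$. For $i=i(t)$ we also have

$$y_{i,t}\in\partial f_i(x_t),\qquad y_{i,t}=\operatorname{prox}_{f_i^*}\Big(x_0-\sum_{j\ne i}y_{j,t-1}\Big). \tag{11}$$

Following [15, 14], consider on $X^m$ the dual objective

$$F(y)=\tfrac12\Big\|x_0-\sum_iy_i\Big\|^2+\sum_if_i^*(y_i).$$

By (11), $F(y_t)$ is finite for $t\ge M$, and step $t$ minimizes $F$ over the block $i(t)$. As $F$ is $1$-strongly convex in each block,

$$F(y_{t-1})-F(y_t)\ge\tfrac12\|x_t-x_{t-1}\|^2,\qquad t>M. \tag{12}$$

For $t\ge M$, let $\tau_i(t)\in(t-M,t]$ be the last step up to time $t$ at which the index $i$ was used. Then (11) gives

$$y_{i,t}\in\partial f_i(x_{\tau_i(t)}),\qquad\big(x_{\tau_i(t)}-x_t\big)_{i=1}^m\in\partial F(y_t). \tag{13}$$

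[(iv)$\Rightarrow$(i)]. We show that every cluster point $v$ of $(y_t)$ is a decomposition. The sequence $(F(y_t))_{t\ge M}$ is nonincreasing, and by lower semi-continuity it is bounded below by $F(v)$. So $x_t-x_{t-1}\to0$, by (12).

Along a subsequence on which $y_t\to v$, all the points $x_{\tau_i(t)}$ therefore tend to $x^*:=x_0-\sum_iv_i$. By (13), $v_i\in\partial f_i(x^*)$. Hence $x_0-x^*\in\partial f(x^*)$, that is, $x^*=\bar x$.

[(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)]. If $L(x_0)<\infty$, then $(y_t)$ converges, and we have just seen that its limit $v$ is a decomposition. Each step changes only one block, so $\sum_i\|v_i\|\le L(x_0)$. This also proves that $\mu(x_0)\le L(x_0)$. The second implication is trivial.

[(i)$\Rightarrow$(ii)]. Let $v$ be a decomposition. Then $\bar x\in\partial f_i^*(v_i)$ for each $i$. Adding the corresponding subgradient inequalities gives

$$F(y)-F(v)\ge\tfrac12\Big\|x_0-\sum_iy_i-\bar x\Big\|^2,\qquad y\in X^m. \tag{14}$$

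In particular, $v$ minimizes $F$. For $k\ge0$ put

$$z_k=y_{(k+1)M},\qquad\delta_k=\sum_{t=(k+1)M+1}^{(k+2)M}\|x_t-x_{t-1}\|.$$

By (12), the Cauchy–Schwarz inequality and (13), the hypotheses of Theorem 3.2 hold in $X^m$ with $a=1/(2M)$ and $b=\sqrt m$. Thus

$$\sum_{k\ge0}\delta_k\le\Lambda'\big(\delta_0+\|z_0-v\|\big). \tag{15}$$

This proves (ii).

For the upper bound on $L(x_0)$ we must also estimate the first $2M$ steps. We have $v_i=\operatorname{prox}_{f_i^*}(x_0-\sum_{j\ne i}v_j)$. So (11) and nonexpansiveness give, for $i=i(t)$,

$$\|y_{i,t}-v_i\|\le\sum_{j\ne i}\|y_{j,t-1}-v_j\|. \tag{16}$$

Put $D_t=\sum_j\|y_{j,t}-v_j\|$. By (16), $D_t\le2D_{t-1}$ and $\|x_t-x_{t-1}\|\le D_{t-1}$. Hence the first $2M$ steps have total length at most $4^MD_0$, and $\|z_0-v\|\le2^MD_0$. Together with (15), this yields

$$L(x_0)\le4^M(1+2\Lambda')\sum_i\|v_i\|.$$

Taking the infimum over $v$ gives $L(x_0)\le\kappa\,\mu(x_0)$.

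Finally, let $e_k=F(z_k)-F(v)$. By (13) and convexity, $e_{k+1}\le\sqrt m\,\delta_k\|z_{k+1}-v\|$. So the nonincreasing sequence $(e_k)$ is summable, and therefore $ke_k\to0$. By (14), $\|x_t-\bar x\|^2\le2e_k$ for $t\ge(k+1)M$. This gives the stated rate. $\square$

Every pair $(x,u)$ with $u\in\partial f(x)$ has the form $(\bar x,x_0-\bar x)$, with $x_0=x+u$. So the sum formula $\partial f=\partial f_1+\dots+\partial f_m$ holds on $X$ if and only if $L(x_0)<\infty$ for every $x_0$. We now specialize to sets.

**Corollary 4.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of a Euclidean space with nonempty intersection $C$. Then* (4) *holds for the cyclic algorithm* (3)*, and the following statements are equivalent.*

(i) *The normal cone intersection formula* (1) *holds.*

(ii) *For every starting point, the path $(x_t)$ has finite length.*

(iii) *For every starting point, the corrections converge.*

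*These statements hold if $\operatorname{Epi}\sigma_{C_1}+\dots+\operatorname{Epi}\sigma_{C_m}$ is closed. If $C$ is bounded, or if all the sets are cones, they are equivalent to this closure condition.*

*Proof.* The estimate and the equivalences follow from Theorem 4.1 and the preceding remark.

The closure condition implies (1) by the argument of [11, Theorem 3.1], which we recall. Lemma 3.1 of [11], applied repeatedly, gives

$$\operatorname{Epi}\sigma_C=\operatorname{cl}\sum_i\operatorname{Epi}\sigma_{C_i}.$$

If the sum is closed and $u\in N_C(x)$, then $u=\sum_iv_i$ with $\sum_i\sigma_{C_i}(v_i)\le\langle u,x\rangle$. Since $\sigma_{C_i}(v_i)\ge\langle v_i,x\rangle$ for each $i$, equality holds for each $i$. That is, $v_i\in N_{C_i}(x)$.

Conversely, suppose that (1) holds and that $C$ is bounded or is a cone. Then every $u$ with $\sigma_C(u)<\infty$ lies in $N_C(x)$ for some $x\in C$. Decomposing $u$ by (1), we get $\sum_i\sigma_{C_i}(v_i)=\sigma_C(u)$. So the sum of the epigraphs equals the closed set $\operatorname{Epi}\sigma_C$. $\square$

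## 5. Regularity and Hilbert spaces

The length of the path also measures the difference between (1) and bounded linear regularity. Recall that the family $\{C_1,\dots,C_m\}$ is **boundedly linearly regular** if, for each bounded set $S$, there is $\alpha>0$ such that

$$d(x,C)\le\alpha\max_id(x,C_i),\qquad\forall x\in S.$$

It is **linearly regular** if one constant $\alpha$ works on the whole space. The link between these properties and bounded decompositions of normal vectors is known [2, 19]. We include the short argument in the next proof.

**Proposition 5.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of a Euclidean space with nonempty intersection $C$. The family is boundedly linearly regular if and only if, for each bounded set $S$, there is $\alpha'>0$ such that $L(x_0)\le\alpha'\,d(x_0,C)$ for all $x_0\in S$.*

*Proof.* By (4), we may replace $L$ by $\mu$. For any decomposition (2),

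$$d(x_0,C)^2=\sum_i\langle v_i,x_0-\bar x\rangle\le\sum_i\langle v_i,x_0-P_{C_i}x_0\rangle\le\Big(\sum_i\|v_i\|\Big)\max_id(x_0,C_i).$$

So the bound on $\mu$ implies bounded linear regularity.

Conversely, let $\alpha$ be a regularity constant for the bounded set $P_C(S)+B$, and let $x_0\in S\setminus C$. Then $d(\cdot,C)\le\alpha\sum_id(\cdot,C_i)$ near $\bar x$, with equality at $\bar x$. The sum rule for continuous convex functions gives

$$\frac{x_0-\bar x}{\|x_0-\bar x\|}\in\partial d(\cdot,C)(\bar x)\subset\alpha\sum_i\big(N_{C_i}(\bar x)\cap B\big).$$

Hence $\mu(x_0)\le m\alpha\,d(x_0,C)$. $\square$

Bauschke, Borwein and Tseng [3] constructed two cones in $\mathbb R^4$ that satisfy (1) but are not boundedly linearly regular. For these cones every path has finite length, but the ratio $L(x_0)/d(x_0,C)$ is unbounded.

We turn to Hilbert spaces. Inequality (16) remains valid there. For $m=2$ it shows that $\max_i\|y_{i,t}-v_i\|$ does not increase, so the corrections are bounded whenever a decomposition exists. We show that this fails for $m=3$.

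The use of a curve of unit vectors to build counterexamples for projection methods goes back to Hundal [16], and a Gaussian curve is used for this purpose in [5].

**Theorem 5.1.** *In a separable infinite-dimensional Hilbert space there are a compact convex set $C_1$ and closed subspaces $C_2$ and $C_3$ with the following properties.*

(i) *$C_1\cap C_2\cap C_3=\{0\}$, and the family is linearly regular.*

(ii) *The set $\operatorname{Epi}\sigma_{C_1}+\operatorname{Epi}\sigma_{C_2}+\operatorname{Epi}\sigma_{C_3}$ is weakly closed, and* (1) *holds.*

(iii) *For some starting point, the corrections of the cyclic algorithm* (3) *are unbounded.*

*Proof.* *Step 1. Reduction to one set.* Let $E$ be a Hilbert space. In $E\times E$ take

$$C_2=\{(u,u)\mid u\in E\},\qquad C_3=E\times\{0\},$$

and let $C_1$ be any compact convex set containing $0$. Every $x$ satisfies $\|x\|\le\sqrt2\,d(x,C_2)+2\,d(x,C_3)$, which gives (i). Also $C_2^\perp+C_3^\perp=E\times E$. So (1) holds, and the sum of the epigraphs is $(E\times E)\times\mathbb R_+$. This gives (ii).

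The corrections for $C_2$ and $C_3$ are orthogonal to these subspaces, so they do not affect the projections. Hence the points $w_k=x_{3k}+y_{1,3k}$ satisfy

$$w_0=x_0,\qquad w_{k+1}=w_k-AP_{C_1}w_k,\qquad\text{where }A=I-P_{C_3}P_{C_2}. \tag{17}$$

Explicitly, $A(u,u')=(\tfrac12(u-u'),u')$ and $A^{-1}(u,u')=(2u+u',u')$. Since $y_{1,3k+1}=w_k-P_{C_1}w_k$ and $C_1$ is bounded, it suffices to make $(w_k)$ unbounded.

*Step 2. An expanding polygon.* For $s\in\mathbb R$ define $g_s\in L^2(\mathbb R)$ by $g_s(\xi)=(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Then $\langle g_s,g_{s'}\rangle=e^{-(s-s')^2/2}$. Put

$$\psi(s)=3e^{-s^2/2}+e^{-(s-1)^2/2}.$$

We have $0<\psi\le4$ and $\psi'(0)>0$. Moreover, $\log\psi(s)=-s^2/2+\log(3+e^{s-1/2})$ has second derivative at most $-3/4$.

Fix $h>0$ with $\psi(h)>\psi(0)$. The ratios $r_i=\psi((i+1)h)/\psi(ih)$, $i\in\mathbb Z$, are then strictly decreasing, and $r_0>1$. For $\max\{1,r_1\}<\rho<r_0$ define

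$$\chi(i)=\psi((i+1)h)-\rho\,\psi(ih),\qquad\omega=\chi(0)/\chi(-1).$$

Then $\chi(i)<0$ for $i\ge1$, and $0<\chi(i)\le4$ for $i\le0$. As $\rho\uparrow r_0$, we have $\chi(0)\to0$, while $\chi(-1)$ has a positive limit. So we can fix $\rho$ such that $\omega<1$ and $4\omega<\chi(-1)$.

In $L^2(\mathbb R)\times L^2(\mathbb R)$ put

$$W_j=\rho^j(g_{jh},g_{jh+1})\quad(j\ge0),\qquad p_l=(\omega/\rho)^lA^{-1}(W_{l-1}-W_l)\quad(l\ge1).$$

The formula for $A^{-1}$ gives $\langle A^{-1}W_l,W_j\rangle=\rho^{l+j}\psi((j-l)h)$. Therefore

$$\langle p_l,W_j\rangle=\omega^j\rho^{j-1}\cdot\omega^{l-j}\chi(j-l).$$

The factor $\omega^{l-j}\chi(j-l)$ behaves as follows:

- it is negative for $l<j$;
- it equals $\chi(0)>0$ for $l=j$ and for $l=j+1$;
- it is at most $4\omega^2<\chi(0)$ for $l\ge j+2$.

Fix $J\ge1$, and let $K$ be the convex hull of $0,p_1,\dots,p_J$. The set $\partial\sigma_K(w)$ is the face of $K$ on which $\langle w,\cdot\rangle$ is largest. By the computation above, this face is $\{p_1\}$ at $w=W_0$, and it is $[p_j,p_{j+1}]$ at $w=W_j$ for $0<j<J$. On the open segment from $W_{j-1}$ to $W_j$ it is $\{p_j\}$. All these vectors lie in $E\times E$, where $E$ is now the finite-dimensional span of $g_{jh}$ and $g_{jh+1}$ for $0\le j\le J$.

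*Step 3. Every Lipschitz solution of*

$$\dot w\in-A\,\partial\sigma_K(w),\qquad w(0)=W_0, \tag{18}$$

*follows the polygon $W_0,W_1,\dots,W_J$ and reaches $W_J$ at the time $T=\sum_{j=1}^J(\rho/\omega)^j$.*

Near a point where the face is $\{p_j\}$, the face stays the same. The velocity there is $-Ap_j=(\omega/\rho)^j(W_j-W_{j-1})$. So only the vertices $W_j$ with $0<j<J$ need attention.

Near such a vertex the velocity lies in $-A[p_j,p_{j+1}]$. The linear function $\phi=\langle\cdot,p_{j+1}-p_j\rangle$ satisfies

$$\phi(W_{j-1})<0=\phi(W_j)<\phi(W_{j+1}).$$

Hence $\phi(-Ap_j)>0$ and $\phi(-Ap_{j+1})>0$. So $\phi(w)$ is positive immediately after the solution reaches $W_j$, and the face is then $\{p_{j+1}\}$. This proves the claim.

*Step 4. Discretization.* Run (17) with $C_1=\varepsilon K$ and $w_0=W_0$. Write $P_{\varepsilon K}w_k=\varepsilon u_k$, where $u_k\in K$. Then $w_{k+1}=w_k-\varepsilon Au_k$ and $w_k-\varepsilon u_k\in N_K(u_k)$. The latter implies that

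$$0\le\sigma_K(w_k)-\langle w_k,u_k\rangle\le2\varepsilon\max_{u\in K}\|u\|^2. \tag{19}$$

Interpolate the points $w_k$ linearly at the times $k\varepsilon$, and regard $(u_k)$ as a step function. The interpolants are uniformly Lipschitz. So, along a sequence $\varepsilon\to0$, they converge uniformly on $[0,T]$ to a Lipschitz function $w$, and the step functions converge weakly in $L^2$ to a $K$-valued function $u$.

In the limit, $\dot w=-Au$, and (19) gives $\int_0^T(\sigma_K(w)-\langle w,u\rangle)=0$. The integrand is nonnegative, so $u\in\partial\sigma_K(w)$ almost everywhere. Thus $w$ solves (18), and $w(T)=W_J$ by Step 3. Consequently there are arbitrarily small $\varepsilon>0$ for which

$$\sup_k\|w_k\|\ge\tfrac12\rho^J\|w_0\|.$$

*Step 5. Direct sum.* Since $\rho>1$ and $J$ is arbitrary, rescaling gives, for each integer $q\ge1$, a finite-dimensional instance of (17) with

$$\|w_0\|=2^{-q},\qquad0\in C_1\subset2^{-q}B,\qquad\sup_k\|w_k\|\ge q.$$

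Take the Hilbert direct sum of these instances. The product of the sets $C_1$ is compact and convex, and the starting points form a vector in the sum. The iteration (17) acts separately in each summand, so $(w_k)$ is unbounded. $\square$

In Step 1, the decomposition $(u,u')=(u,-u)+(0,u+u')$ shows that $\mu(x_0)\le2\sqrt2\|x_0\|$. Hence the finite-dimensional instances above show that the constant $\kappa(n,3)$ in (4) cannot be chosen independently of $n$.

## 6. Conclusion and further research

In a Euclidean space, the normal cone intersection formula is equivalent to the finite length of all paths of Dykstra's algorithm. Every sufficient condition for the formula, including the closure condition of [11], therefore guarantees that the algorithm computes the multipliers. The reason is that, for a convex function with a minimizer, sufficient decrease and a relative error bound already force finite length. In Hilbert space the formula bounds the corrections for two sets, but not in general for three.

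Two questions remain open here. The constants produced by Lemma 2.1 grow extremely fast with the dimension, and we have not tried to optimize them. What are the true orders of $\Lambda(n,\lambda)$ and $\kappa(n,m)$? Our proof also uses a dual objective function, which is not available for general maximal monotone operators. Is there a comparable length criterion for the maximality of their sum?

## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, *Math. Program.*, 137 (2013), 91–129.

[2] H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Program.*, 86 (1999), 135–160.

[3] H. H. Bauschke, J. M. Borwein and P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.*, 7 (2000), 395–412.

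[4] H. H. Bauschke and P. L. Combettes, A Dykstra-like algorithm for two monotone operators, *Pacific J. Optim.*, 4 (2008), 383–391.

[5] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, preprint, arXiv:2611.14829, 2026.

[6] A. Beck and L. Tetruashvili, On the convergence of block coordinate descent type methods, *SIAM J. Optim.*, 23 (2013), 2037–2060.

[7] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.*, 29 (2022), 119–128.

[8] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, 362 (2010), 3319–3363.

[9] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, 195 (2022), 553–603.

[10] J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statist. 37, Springer, 1986, 28–47.

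[11] R. S. Burachik and V. Jeyakumar, A simple closure condition for the normal cone intersection formula, *Proc. Amer. Math. Soc.*, 133 (2005), 1741–1748.

[12] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, 25 (2015), 1211–1239.

[13] R. L. Dykstra, An algorithm for restricted least squares regression, *J. Amer. Statist. Assoc.*, 78 (1983), 837–842.

[14] N. Gaffke and R. Mathar, A cyclic projection algorithm via duality, *Metrika*, 36 (1989), 29–54.

[15] S.-P. Han, A successive projection method, *Math. Program.*, 40 (1988), 1–14.

[16] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57 (2004), 35–61.

[17] Z.-Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, *J. Optim. Theory Appl.*, 72 (1992), 7–35.

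[18] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, 38 (1991), 211–227.

[19] K. F. Ng and W. H. Yang, Regularities and their relations to error bounds, *Math. Program.*, 99 (2004), 521–538.

[20] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.*, 96 (2017), 455–481.

[21] X. Wang and T. K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, *SIAM J. Optim.*, 34 (2024), 563–589.
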